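\documentclass{article}
\usepackage{amssymb,amsmath,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Sd}{\mathbb{S}^{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Bes}{\mathcal{B}_{\pi q}^{r}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{Block Thresholding on the Sphere: Adaptation Is Free for Every Rotation-Invariant Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider adaptive estimation of a function on $\Sd$ in Gaussian white noise, when the error is measured by an arbitrary seminorm. For $d\geq2$ and every rotation-invariant seminorm, we construct a needlet block thresholding estimator which attains the minimax risk up to a constant over all Besov balls of positive $L^2$-smoothness. For $L^p$-losses, this removes the polynomial loss in the sparse zone from Durastanti's theorem. Without invariance, and on the circle, adaptation can have a cost, which we identify with a modulus of continuity.
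\end{abstract}

\section{Introduction}

Whether a function of unknown smoothness can be estimated as accurately as one of known smoothness depends on the loss. Wavelet thresholding comes within logarithmic factors of the minimax risk for Besov and Triebel losses \cite{djkp}. For the quadratic loss, block thresholding removes these factors on many classes \cite{hkp,cai}, and sharp adaptive rates for $L^p$-losses are given in \cite{jud,lms,lep15,sh}. For the loss at a point, on the other hand, a logarithm must be paid \cite{lep90,bl}. The cost of adaptation is also known for linear functionals \cite{cl2}, and for the quadratic loss on a shrinking interval over H\"older balls \cite{cl1}. Each of these results exploits the particular form of its loss.

On the sphere, the role of wavelets is played by the needlets of Narcowich, Petrushev and Ward \cite{npw1,npw2}. Needlet thresholding is minimax in $L^p$ up to logarithms \cite{bkmp,dgm}; see \cite{dur16} for global thresholding, \cite{ds} for variance estimation, and \cite{kroll} for the equivalence between spherical regression and white noise. Our starting point is Theorem 1 of Durastanti \cite{dur}. For integer $p$ and $r>d/\pi$, it bounds the $L^p$-risk over the Besov ball $\Bes(M)$ of a block thresholding estimator tuned to $p$. The bound has the minimax order in the regular zone, and misses it by a power $n^{\delta}$ in the sparse zone.

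Many natural measures of error on the sphere are not $L^p$-norms. One may care about the worst error over all positions of a mask or of a scanning circle, about the discrepancy over caps, about derivatives, or about a transport distance. What these losses share is invariance under rotations. The purpose of this work is to show that this property alone makes adaptation free. Let $\|\cdot\|_*$ be any rotation-invariant seminorm on functions on $\Sd$, $d\geq2$. We build an estimator $\widehat f$, which does not use $r,\pi,q$ or $M$, such that
\[
\sup_{f\in\Bes(M)}\E\|\widehat f-f\|_*\leq C\inf_{\widetilde f}\sup_{f\in\Bes(M)}\E\|\widetilde f-f\|_* .
\]
For $r$ below a prescribed bound, $C$ does not even depend on the seminorm. To our knowledge, no result of this generality was available. It has no analogue on the circle, where we give a counterexample.

The proof has two parts. First, for any seminorm, invariant or not, the risk of $\widehat f$ is bounded by the minimax risk plus a modulus of continuity of the kind used in \cite{dl,cl2}. The main step turns a rule which succeeds with probability $1/2$ into a list of polynomial length which contains a good estimate with very high probability. Second, for $d\geq2$, a random rotation hides any high-frequency function of logarithmic energy, because the irreducible representations of $SO(d+1)$ have large dimension. Thus the minimax risk already dominates the modulus.

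Several tools are borrowed. The passage from concentration of measure to a short list goes back to Ahlswede and Dueck \cite{ad} in coding theory. Selection by pairwise tests of convex sets follows Le Cam and Birg\'e \cite{birge}. Juditsky and Nemirovski \cite{jn}, the closest work on general seminorms, use such tests to aggregate estimators with near-minimax risk. Blocks which span several resolution levels appear in \cite{cl1}.

Section \ref{sec:back} collects the background and Section \ref{sec:block} defines the estimator. The results are stated in Section \ref{sec:minimax}. Section \ref{sec:aux} contains three lemmas, Sections \ref{sec:proof} and \ref{sec:other} contain the proofs, and Section \ref{sec:concl} compares the results with earlier ones.

\section{Background results}\label{sec:back}

We write $a\approx b$ when $a/b$ is bounded above and below by positive constants. The norm of $\ell^p$ is $|\cdot|_p$ and that of $L^p(\Sd)$ is $\|\cdot\|_p$.

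Let $H_l$ be the space of spherical harmonics of degree $l$, and let $P_l$ be the projector onto it, with kernel $L_l$. For $g\neq0$, let $\ell(g)$ be the least $l$ with $P_lg\neq0$. For $Q\in SO(d+1)$ put $g_Q=g\circ Q^{-1}$. If $d\geq2$, the spaces $H_l$ are absolutely irreducible and pairwise inequivalent, and $\dim H_l\geq2l+1$. For Haar-distributed $Q$ and $\ell(g)\geq1$, Schur's orthogonality relations \cite{faraut} give
\begin{equation}\label{schur}
\E\langle g,g_Q\rangle=0,\qquad
\E\langle g,g_Q\rangle^2=\sum_l\frac{\|P_lg\|_2^4}{\dim H_l}\leq\frac{\|g\|_2^4}{2\ell(g)+1}.
\end{equation}

Fix $B>1$ and a needlet frame \cite{npw1,npw2,bkmp}. Level $0$ consists of the normalized constant function. For $j\geq1$,
\[
\psi_{jk}(x)=\sqrt{\lambda_{jk}}\sum_l\varphi(l/B^{j-1})L_l(\langle x,\xi_{jk}\rangle),\qquad 1\leq k\leq N_j\approx B^{jd},
\]
where $\varphi$ is a smooth window supported in $[1/B,B]$, and $\xi_{jk},\lambda_{jk}$ are cubature points and weights. Level $j\geq1$ thus involves only degrees in $(B^{j-2},B^j)$. For an array $c$, write $c_j=(c_{jk})_k$ and $\Psi c=\sum c_{jk}\psi_{jk}$. The frame is tight: if $\beta_{jk}=\langle f,\psi_{jk}\rangle$, then
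\[
f=\Psi\beta,\qquad|\beta|_2=\|f\|_2,\qquad\|\Psi c\|_2\leq|c|_2 .
\]
Moreover, for $1\leq p\leq\infty$,
\begin{equation}\label{level}
\|\Psi c_j\|_p\leq CB^{jd(1/2-1/p)}|c_j|_p ,
\end{equation}
and $\|\psi_{jk}\|_p\approx B^{jd(1/2-1/p)}$ for large $j$.

For $r>0$ and $1\leq\pi,q\leq\infty$, put
\[
\alpha=r+\frac d2-\frac d\pi,\qquad
|c|_{\alpha,\pi,q}=\big|(B^{j\alpha}|c_j|_\pi)_{j\geq0}\big|_q,\qquad
\|f\|_{\Bes}=|\beta|_{\alpha,\pi,q},
\]
and let $\Bes(M)$ be the ball of radius $M$. This norm is equivalent to the rotation-invariant one defined by best polynomial approximation, and synthesis is bounded \cite{npw2}. Hence
\begin{equation}\label{besov}
\|f_Q\|_{\Bes}\leq C\|f\|_{\Bes},\qquad\|\Psi c\|_{\Bes}\leq C|c|_{\alpha,\pi,q}.
\end{equation}
For $\pi=q=2$ one obtains the Sobolev space of order $r$. We always assume
\[
r_2:=r-d(1/\pi-1/2)_+>0,
\]
which is weaker than $r>d/\pi$. Then $\alpha>0$, and H\"older's inequality yields
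\begin{equation}\label{tail}
|c_j|_2\leq CB^{-jr_2}|c|_{\alpha,\pi,q}.
\end{equation}

Finally, let $z$ be a standard Gaussian vector in $\mathbb R^m$ and $\|\cdot\|$ a seminorm. We use the following classical facts \cite{lt,gn,maurey}.
\begin{itemize}
\item[(G1)] If $\|c\|\leq\sigma|c|_2$ for all $c$, then $\PP(\|z\|>\E\|z\|+x)\leq e^{-x^2/(2\sigma^2)}$. For $u\geq1$, the quantities $(\E\|z\|^u)^{1/u}$, $\E\|z\|$ and $\mathrm{med}\|z\|$ are comparable, with constants depending only on $u$.
\item[(G2)] (Anderson) $\PP(\|z+c\|\geq x)\geq\PP(\|z\|\geq x)$ for all $c$ and $x$.
\item[(G3)] (Maurey) $\E\exp(\mathrm{dist}(z,G)^2/4)\leq1/\PP(z\in G)$ for every Borel set $G$, the distance being Euclidean.
\end{itemize}

\section{Needlet Block Thresholding for a General Loss}\label{sec:block}

As in \cite{dur}, we observe
\[
X_n(h)=\langle f,h\rangle+n^{-1/2}W(h),\qquad h\in L^2(\Sd),
\]
where $W$ is an isonormal Gaussian process. The law of $X_n$ is $\PP_f$. Estimators take values in $L^2$ and may be randomized.

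A \emph{loss} is a Borel seminorm $\|\cdot\|_*:L^2(\Sd)\to[0,\infty]$ which is finite on polynomials. It is \emph{invariant} if $\|g_Q\|_*=\|g\|_*$ for all $g$ and $Q$. Examples are the Lebesgue, Lorentz, Orlicz, Morrey, Sobolev, H\"older and BMO norms, the dual Lipschitz norm, the cap discrepancy, and $\sup_Q\|wg_Q\|_p$ for any bounded weight $w$. For arrays we write $\|c\|_*=\|\Psi c\|_*$.

We group the levels into \emph{bands}. Band $0$ consists of levels $0$ and $1$, and band $i\geq1$ of the levels $2^i\leq j<2^{i+1}$. The restriction of $c$ to band $i$ is $c_{[i]}$. Only the bands $0,\dots,n$ will be estimated. On these bands, the vector $(\sqrt nX_n(\psi_{jk}))$ has mean $\theta=\sqrt n\beta$, and its covariance $\Gamma$ is at most the identity, by tightness. Adding an independent $N(0,I-\Gamma)$ vector gives
\[
y=\theta+z,\qquad z\sim N(0,I).
\]

We first build a pilot estimator on each band. Call a subset $\Theta$ of a finite-dimensional coordinate space a \emph{body} if it is nonempty, compact and convex, and if $c\in\Theta$ and $|c'_{jk}|\leq|c_{jk}|$ for all $j,k$ imply $c'\in\Theta$. For $t\geq1$ define
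\begin{gather*}
\mathcal R(\Theta)=\inf_T\sup_{c\in\Theta}\E\|T(c+z)-c\|_*,\\
\varrho_t(\Theta)=\mathcal R(\Theta)+\sup\{\|c\|_*:c\in\Theta,\ |c|_2\leq t\},
\end{gather*}
where $T$ runs over Borel maps of the coordinate space into itself. Fix a map $T_\Theta$ whose maximal risk on $\Theta$ is at most $\varrho_t(\Theta)$. It exists if the last supremum is positive. Otherwise the seminorm vanishes on $\Theta$, and we take $T_\Theta=0$.

Given a family $\mathcal F$ of at most $e^{t^2}$ bodies in band $i$, the pilot $\widetilde\theta_{[i]}$ is obtained as follows. Let $\zeta_0,\zeta_1,\dots$ be new independent standard Gaussian vectors, and put $y'=y_{[i]}+\zeta_0$ and $y''=y_{[i]}-\zeta_0$. By this standard device, $y'$ and $y''$ are independent $N(\theta_{[i]},2I)$ vectors.
\begin{enumerate}
\item For $\Theta\in\mathcal F$ and $1\leq k\leq\lceil e^{2t^2}\rceil$, set
\[
v_{\Theta,k}=2T_\Theta\Big(\frac{y'+\sqrt2\zeta_k}2\Big),\qquad
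\cC_{\Theta,k}=\{c\in\Theta:\|c-v_{\Theta,k}\|_*\leq4\varrho_t(\Theta)\}.
\]
The \emph{candidates} are the nonempty sets $\cC_{\Theta,k}$ and the Euclidean unit ball $\cC_0$.
\item For every two candidates $\cC,\cC'$ at Euclidean distance greater than $8t$, take closest points $c\in\cC$ and $c'\in\cC'$ (the pair of least norm, if there are several). Eliminate $\cC$ if $|y''-c|_2\geq|y''-c'|_2$, and eliminate $\cC'$ if $|y''-c'|_2\geq|y''-c|_2$.
\item If $\cC_0$ survives, or if nothing survives, put $\widetilde\theta_{[i]}=0$. Otherwise take the first survivor $\cC_{\Theta,k}$ with the least value of $\varrho_t(\Theta)$, and let $\widetilde\theta_{[i]}$ be its point of least Euclidean norm.
\end{enumerate}

We now define the blocks. The noise level up to band $i$ is
\[
\nu_i=\E\Big\|\sum_{i'\leq i}z_{[i']}\Big\|_*+\max_{i'\leq i}\ \sup\big\{\|c\|_*:c\text{ supported in bands }i',\dots,i,\ |c|_2^2\leq2^{i'}\big\}.
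\]
It is finite and nondecreasing in $i$. Let $i_1=0$, and let $i_{s+1}$ be the first $i\leq n$ with $\nu_i>2\nu_{i_s}$. \emph{Block} $s$ consists of the bands $i_s\leq i<i_{s+1}$, and the last block ends with band $n$. The restriction of $c$ to block $s$ is $c_{(s)}$. With $\tau_s=\nu_{i_s}$, so that $\tau_{s+1}>2\tau_s$, the weight of block $s$ is
\[
w_s=I\big(\|y_{(s)}-\widetilde\theta_{(s)}\|_*>\kappa\tau_s\big).
\]
The estimator is
\begin{equation}\label{est}
\widehat f=n^{-1/2}\Psi\widehat\theta,\qquad
\widehat\theta_{(s)}=w_sy_{(s)}+(1-w_s)\widetilde\theta_{(s)},
\end{equation}
with the following choices.
\begin{itemize}
\item The threshold constant is determined by a moment order $u\geq1$ and a number $\bar r>0$:
\[
\kappa^2=256u\,(D(\bar r)+1),\qquad\text{where }D(r)=2(r+2d)\log B .
\]
\item On band $i$, with $J=2^i$, the pilot uses $t=\kappa\sqrt J$.
\item Its family $\mathcal F$ consists of the bodies $\{c:|c|_{\alpha',\pi',q'}\leq S'\}$ in that band, with
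\[
\alpha'\in J^{-1}\mathbb Z\cap[0,J],\quad
\frac1{\pi'},\frac1{q'}\in J^{-1}\mathbb Z\cap[0,1],\quad
\log S'\in\{0,1,\dots,J^2\}.
\]
There are at most $16J^6\leq e^{t^2}$ of them.
\end{itemize}
Where the pilot vanishes, (\ref{est}) is the usual keep-or-kill rule, with the size of a block measured by the loss itself.

\begin{remark}
The randomization can be removed by replacing $\widehat\theta$ with $\E(\widehat\theta\mid X_n)$. By Jensen's inequality, this does not increase any of the risks below.
\end{remark}

\section{Minimax risk rates of convergence}\label{sec:minimax}

Given a loss and a Besov ball, define the minimax risk and the modulus
\begin{align*}
R_n&=\inf_{\widetilde f}\sup_{f\in\Bes(M)}\E\|\widetilde f-f\|_*,\\
\omega_n&=\sup\big\{\|g\|_*:0\neq g\in\Bes(M),\ n\|g\|_2^2\leq\log(e+\ell(g))\big\}.
\end{align*}
The estimators competing in $R_n$ may depend on the ball and on the loss.

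\begin{theorem}\label{main}
Let $\|\cdot\|_*$ be a loss, let $u\geq1$ and $\bar r>0$, and let $\widehat f$ be given by (\ref{est}). Let $1\leq\pi,q\leq\infty$, $d(1/\pi-1/2)_+<r\leq\bar r$ and $n^{-1/2}\leq M\leq e^n$.
\begin{enumerate}
\item[(i)] For every $d\geq1$,
\[
\sup_{f\in\Bes(M)}\big(\E\|\widehat f-f\|_*^u\big)^{1/u}\leq C(R_n+\omega_n).
\]
\item[(ii)] If $d\geq2$ and the loss is invariant, then
\[
\sup_{f\in\Bes(M)}\big(\E\|\widehat f-f\|_*^u\big)^{1/u}\leq CR_n .
\]
\end{enumerate}
The constant $C$ depends only on $d,u,\bar r,r,\pi,q$ and the frame. If the loss is bounded by a multiple of the norm of $\mathcal B^{\bar r}_{22}$, then (i) and (ii) also hold for every $r>\bar r$, with $C$ depending in addition on the loss.
\end{theorem}

\begin{remark}
If $R_n$ is finite for some Besov ball, then the loss is bounded by a multiple of some Sobolev norm, by (\ref{twopoint}) below. For a fixed loss, one estimator therefore covers all values of $r$. For $r\leq\bar r$ the loss may also vary with $n$, as does the largest $L^p$-error on a cap of shrinking radius.
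\end{remark}

For $L^p$-losses the bound can be made explicit. Put
\[
\mu=\frac{r-d(1/\pi-1/p)}{2(r-d(1/\pi-1/2))}.
\]

\begin{corollary}\label{cor}
Let $d\geq1$ and $1\leq p\leq\infty$, and build $\widehat f$ from the $L^p$-norm with $\bar r=d$. For all $\pi,q\in[1,\infty]$, $r>d(1/\pi-1/\max(p,2))_+$ and $M>0$, and for large $n$,
\[
\sup_{f\in\Bes(M)}\big(\E\|\widehat f-f\|_p^u\big)^{1/u}\leq C\phi_n,
\]
where
\[
\phi_n=\begin{cases}
n^{-r/(2r+d)}&\text{if }p<\infty,\ \pi>\frac{dp}{2r+d},\\[3pt]
(\log n/n)^{\mu}(\log n)^{(1-\pi/q)_+/p}&\text{if }p<\infty,\ \pi=\frac{dp}{2r+d},\\[3pt]
(\log n/n)^{\mu}&\text{if }p=\infty\text{ or }\pi<\frac{dp}{2r+d}.
\end{cases}
\]
\end{corollary}

We call these the regular, critical and sparse cases. The choice $u=p$ gives the risk considered in \cite{dur}. The next result shows that the modulus in (i), the condition $d\geq2$ in (ii), and the dependence of $\widehat f$ on the loss are all needed.

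\begin{theorem}\label{sharp}
The following statements hold for large $n$, with $c>0$ independent of $n$ and of the estimator $\widetilde f$.
\begin{enumerate}
\item[(a)] Fix a Besov ball and $\epsilon>0$. For every loss, $\omega_n\leq C\sqrt{\log n}\,R_n$. If $\omega_n<\infty$ and the risk of $\widetilde f$ at $f=0$ is at most $n^{-\epsilon}\omega_n$, then
\[
\sup_{f\in\Bes(M)}\E\|\widetilde f-f\|_*\geq c(R_n+\omega_n).
\]
\item[(b)] Let $d=1$, and consider the invariant loss $\|g\|_*^2=\sum_{k\geq0}4^k\|P_{2^k}g\|_2^2$. Every $\widetilde f$ has maximal risk at least $c(\log n)^{1/4}R_n$ on one of the balls $\mathcal B^2_{22}(1)$ and $\mathcal B^3_{22}(1)$.
\item[(c)] Let $d\geq2$ and $r>0$. For every $\widetilde f$ there is an invariant loss with $0<R_n<\infty$ and
\[
\sup_{f\in\mathcal B^r_{22}(1)}\big(\E\|\widetilde f-f\|_*^2\big)^{1/2}\geq n^cR_n .
\]
\end{enumerate}
\end{theorem}

The hypothesis on $\widetilde f$ in (a) is the usual one in lower bounds for adaptation \cite{lep90,bl,cl1}. It holds whenever $\widetilde f$ converges polynomially faster than $\omega_n$ on some other ball.

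\section{Auxiliary Results}\label{sec:aux}

The first lemma describes the pilot. We drop the index of the band.

\begin{lemma}\label{pilot}
Let $t\geq1$, and let $\mathcal F$ consist of at most $e^{t^2}$ bodies.
\begin{enumerate}
\item[(a)] If $\theta\in\Theta\in\mathcal F$, then $\PP(\|\widetilde\theta-\theta\|_*>32\varrho_t(\Theta))\leq21e^{-t^2/4}$.
\item[(b)] If $|\theta|_2\leq1$, then $\PP(\widetilde\theta\neq0)\leq2e^{-t^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Some candidate contains $\theta$.} Let $\theta\in\Theta$ and $\varrho=\varrho_t(\Theta)$. Write $y'=\theta+\sqrt2x$, with $x$ standard Gaussian, and set
\[
A=\{v:\|2T_\Theta(\theta/2+v/\sqrt2)-\theta\|_*\leq4\varrho\},\qquad
F(x)=\PP(x+\zeta_1\in A\mid x).
\]
Then $\theta\in\cC_{\Theta,k}$ if and only if $x+\zeta_k\in A$. Since $\theta/2\in\Theta$ and $(x+\zeta_1)/\sqrt2$ is standard Gaussian, Markov's inequality gives $\E F(x)\geq1/2$. Hence $G=\{F\geq1/4\}$ has Gaussian measure at least $1/3$, and by (G3)
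\[
\PP(\mathrm{dist}(x,G)>t)\leq3e^{-t^2/4}.
\]
The Cauchy--Schwarz inequality, applied to the likelihood ratio of $N(x',I)$ and $N(x,I)$, gives
\begin{equation}\label{shift}
F(x')^2\leq F(x)e^{|x-x'|_2^2}.
\end{equation}
So $F(x)\geq e^{-t^2}/16$ whenever $\mathrm{dist}(x,G)\leq t$. Given such an $x$, the probability that $x+\zeta_k\notin A$ for every $k$ is at most $\exp(-e^{t^2}/16)\leq16e^{-t^2}$. Thus $\theta$ lies in some $\cC_{\Theta,k}$, except with probability at most $19e^{-t^2/4}$.

\emph{A candidate containing $\theta$ survives.} Condition on the candidates, which are independent of $y''$, and fix a candidate $\cC\ni\theta$. Consider its test against $\cC'$, and let $e=(c'-c)/|c'-c|_2$. By convexity, $\langle\theta-c,e\rangle\leq0$. Elimination of $\cC$ therefore implies $\langle y''-\theta,e\rangle>4t$, which has probability at most $e^{-4t^2}$. There are at most $2e^{3t^2}$ other candidates, so $\cC$ is eliminated with probability at most $2e^{-t^2}$. Taking $\cC=\cC_0$ proves (b).

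\emph{The selected point is close to $\theta$.} Suppose that $\cC=\cC_{\Theta,k}$ contains $\theta$ and survives. Each test eliminates at least one of its two sets, so every survivor is within distance $8t$ of $\cC$.

If $\cC_0$ survives, some $c\in\cC$ has $|c|_2\leq9t$. Then $\widetilde\theta=0$ and
\[
\|\theta\|_*\leq\|\theta-c\|_*+9\|c/9\|_*\leq17\varrho .
\]
Otherwise $\widetilde\theta$ lies in a survivor $\cC'=\cC_{\Theta',k'}$ with $\varrho_t(\Theta')\leq\varrho$. Choose $c\in\cC$ and $c'\in\cC'$ with $|c-c'|_2\leq8t$. Write $c-c'=h+h'$, where $h$ is the restriction of $c-c'$ to the coordinates with $|c_{jk}|\geq|c'_{jk}|$. Coordinatewise, $|h|\leq2|c|$ and $|h'|\leq2|c'|$. Hence $h/8\in\Theta$ and $h'/8\in\Theta'$, and both have Euclidean norm at most $t$. Each term on the right of
\[
\|\theta-\widetilde\theta\|_*\leq\|\theta-c\|_*+\|h\|_*+\|h'\|_*+\|c'-\widetilde\theta\|_*
\]
is therefore at most $8\varrho$. This proves (a).
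\end{proof}

Next we compare the quantities used by the estimator with $R_n$ and $\omega_n$. From now on,
\[
S=M\sqrt n\geq1,\qquad\cE=\sqrt n\,(R_n+\omega_n).
\]
Constants do not depend on $n$, $M$ or the loss, unless we say so.

\begin{lemma}\label{compare}
Let $A\geq1$.
\begin{enumerate}
\item[(a)] If $c$ vanishes on the bands below $i$, $|c|_{\alpha,\pi,q}\leq AS$ and $|c|_2\leq A2^{i/2}$, then $\|c\|_*\leq CA\cE$.
\item[(b)] If $|c|_{\alpha,\pi,q}\leq AS$ for all $c$ in a body $\Theta$, then $\mathcal R(\Theta)\leq CA\cE$.
\item[(c)] For every $i$, $\nu_i\leq C\max(1,S^{-1}e^{D(r)2^i})\,\cE$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We may assume $\Psi c\neq0$. The frequency localization of needlets gives $2^i\leq C\log(e+\ell(\Psi c))$. By (\ref{besov}), the function $\Psi c/(CA\sqrt n)$ competes in the definition of $\omega_n$ when $C$ is large enough.

(b) Suppose that $c+z$ is observed, with $c\in\Theta$. Extend it to an array $v$ on all indices by adding independent standard Gaussian coordinates. By tightness, the process $h\mapsto n^{-1/2}\sum v_{jk}\langle\psi_{jk},h\rangle$ has law $\PP_g$, where $g=n^{-1/2}\Psi c$. By (\ref{besov}), $g/A'\in\Bes(M)$ for $A'=CA\geq1$. Dividing the process by $A'$ and adding independent white noise, we obtain an observation with law $\PP_{g/A'}$.

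Hence, for each $\eta>0$, there is an estimator $\widetilde g$ with $\E\|\widetilde g-g\|_*\leq A'R_n+\eta$ for all $c\in\Theta$. Let $T$ minimize $\|\Psi T-\sqrt n\,\widetilde g\|_*$ over $\Theta$. Then $\|T-c\|_*\leq2\sqrt n\|\widetilde g-g\|_*$. Averaging $T$ over the auxiliary randomness does not increase its risk, and (b) follows.

(c) Put $J=2^i$. The bands $0,\dots,i$ have $m\leq CB^{2Jd}$ coordinates, and for $c$ supported in them
\begin{equation}\label{bern}
|c|_{\alpha,\pi,q}\leq\sum_{j<2J}B^{j\alpha}|c_j|_1\leq CB^{2J(r+d)}|c|_2 .
\end{equation}
In particular, $|c|_{\alpha,\pi,q}\leq Ce^{D(r)J}$ when $|c|_2\leq\max(2\sqrt m,\sqrt J)$. Take $A=C\max(1,S^{-1}e^{D(r)J})$. Part (a) bounds the second term of $\nu_i$ by $CA\cE$. Part (b) gives $\mathcal R(\Theta)\leq CA\cE$ for the Euclidean ball $\Theta\subset\mathbb R^m$ of radius $2\sqrt m$.

Now give $c$ the prior $N(0,I_m)$. Its posterior given $c+z$ is Gaussian with covariance $I_m/2$. By (G2), any estimator has error at least $\mathrm{med}\|z\|_*/\sqrt2$ with probability at least $1/2$. Since $\PP(c\notin\Theta)\leq1/4$, we get $\mathcal R(\Theta)\geq\mathrm{med}\|z\|_*/(4\sqrt2)$. By (G1), this bounds the first term of $\nu_i$.
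\end{proof}

Invariance enters the proof of Theorem \ref{main} only through the last lemma, which uses the $\chi^2$ method for mixtures \cite{is}.

\begin{lemma}\label{rot}
For every loss and every $d\geq1$,
\begin{equation}\label{twopoint}
\|h\|_*\leq8R_n\qquad\text{if }h\in\Bes(M)\text{ and }n\|h\|_2^2\leq1/4 .
\end{equation}
If $d\geq2$ and the loss is invariant, then $\omega_n\leq CR_n$.
\end{lemma}

\begin{proof}
Let $\overline\PP$ be a mixture of laws $\PP_h$ with $h\in\Bes(M)$ and $\|h\|_*=\Delta$. Suppose that $\chi^2(\overline\PP,\PP_0)\leq1$, so that the total variation distance is at most $1/2$. For any estimator,
\[
\PP_0(\|\widetilde f\|_*\geq\Delta/2)+\overline\PP(\|\widetilde f\|_*<\Delta/2)\geq1/2 .
\]
In both events the error is at least $\Delta/2$, whence $R_n\geq\Delta/8$. As $\chi^2(\PP_h,\PP_0)=e^{n\|h\|_2^2}-1$, this proves (\ref{twopoint}).

Let $g$ compete in $\omega_n$, and put $\ell=\ell(g)$. By (\ref{besov}), there is a constant $\eta\in(0,1/2]$ such that all rotations of $h=\eta g$ lie in $\Bes(M)$. Put $v=n\|h\|_2^2$, so that $v\leq\frac14\log(e+\ell)$. If $\ell=0$, then (\ref{twopoint}) applies to $h$.

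If $\ell\geq1$, then $e^{2v}\leq2\ell+1$. Let $\overline\PP$ be the average of $\PP_{h_Q}$ over the Haar measure, and let $Y=n\langle h,h_Q\rangle$. Since $|Y|\leq v$, (\ref{schur}) gives
\[
\chi^2(\overline\PP,\PP_0)=\E e^Y-1\leq\E Y+\frac{e^v}2\E Y^2\leq\frac{e^vv^2}{2(2\ell+1)}\leq\frac{e^{2v}}{2\ell+1}\leq1 .
\]
By invariance, $\|h_Q\|_*=\|h\|_*$ for all $Q$. In both cases, therefore, $\eta\|g\|_*\leq8R_n$.
\end{proof}

\section{Proof of Theorem \ref{main} (upper bound)}\label{sec:proof}

By Lemma \ref{rot}, it suffices to prove (i). Assume $\cE<\infty$, and fix $f\in\Bes(M)$, so that $|\theta|_{\alpha,\pi,q}\leq S$. Put
\[
J_*=\max\{1,\alpha,D(r),D(r)^{-1}\log S\}.
\]
Call band $i$ \emph{low} if $2^i\leq J_*$. Call it \emph{high} if it is not low and $\sum_{i'\geq i}|\theta_{[i']}|_2^2\leq1$. Call it \emph{intermediate} otherwise. By (\ref{tail}), an intermediate band satisfies
\[
J_*<2^i\leq C(1+\log S)\leq CJ_* .
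\]
So the number of intermediate bands is bounded by a constant.

Consider an intermediate band, and put $J=2^i$. Then $\alpha<J$ and $\log S<J^2$. Round $\alpha$, $1/\pi$ and $1/q$ down to multiples of $1/J$, and round $\log S$ up to an integer. This gives a body $\Theta_i\in\mathcal F$ which contains $\theta_{[i]}$. For $c\in\Theta_i$, H\"older's inequality gives
\[
|c|_{\alpha,\pi,q}\leq B^2\,(CB^{2Jd})^{1/J}\,J^{1/J}\,eS\leq CS .
\]
By Lemma \ref{compare}(a) and (b), with $t=\kappa\sqrt J$,
\begin{equation}\label{rho}
\varrho_t(\Theta_i)\leq C\cE .
\end{equation}

Call a block \emph{low} if its first band is low. Any other block contains only intermediate and high bands. Call such a block \emph{good} if
\begin{itemize}
\item $\|z_{(s)}\|_*\leq\kappa\tau_s/2$;
\item $\|\widetilde\theta_{[i]}-\theta_{[i]}\|_*\leq32\varrho_t(\Theta_i)$ on each of its intermediate bands;
\item $\widetilde\theta_{[i]}=0$ on each of its high bands.
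\end{itemize}
Otherwise call it \emph{bad}. With $e_{(s)}=\widehat\theta_{(s)}-\theta_{(s)}$, we have
\begin{align*}
\sqrt n\|\widehat f-f\|_*&\leq\sum_{s\text{ low}}\|e_{(s)}\|_*+\Big\|\sum_{s\text{ good}}e_{(s)}\Big\|_*+\sum_{s\text{ bad}}\|e_{(s)}\|_*+\Big\|\sum_{i>n}\theta_{[i]}\Big\|_*\\
&=:I+II+III+IV .
\end{align*}
Whatever the value of $w_s$,
\begin{equation}\label{safe}
\|e_{(s)}\|_*\leq\kappa\tau_s+\|z_{(s)}\|_* .
\end{equation}
Moreover, $\nu_i\leq2\tau_s$ for the last band $i$ of block $s$. Hence, using Jensen's inequality for the first bound,
\begin{equation}\label{noise}
\E\|z_{(s)}\|_*\leq2\tau_s,\qquad\|c_{(s)}\|_*\leq2\tau_s2^{-i_s/2}|c_{(s)}|_2\quad\text{for all }c.
\end{equation}

\textbf{The low blocks.} By Lemma \ref{compare}(c), $\tau_s\leq C\cE$ for each low block. The $\tau_s$ increase geometrically, so (\ref{safe}), (\ref{noise}) and (G1) give
\[
(\E I^u)^{1/u}\leq C\sum_{s\text{ low}}\tau_s\leq C\cE .
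\]

\textbf{The good blocks.} There is a constant $C_1$ such that, for every set $\mathcal S$ of good blocks,
\begin{equation}\label{good}
\Big\|\sum_{s\in\mathcal S}(\widetilde\theta_{(s)}-\theta_{(s)})\Big\|_*\leq C_1\cE .
\end{equation}
Indeed, the intermediate bands are bounded in number, and each contributes at most $C\cE$ by (\ref{rho}). The high bands together contribute a restriction of $-\theta$ with Euclidean norm at most $1$, to which Lemma \ref{compare}(a) applies with $i=0$.

The good blocks with $w_s=0$ thus contribute at most $C_1\cE$ to $II$. For a good block with $w_s=1$, (\ref{good}) gives $\kappa\tau_s<\kappa\tau_s/2+C_1\cE$. Therefore
\[
\|e_{(s)}\|_*=\|z_{(s)}\|_*\leq\kappa\tau_s/2\leq C_1\cE .
\]
By geometric growth, the sum of $\kappa\tau_s/2$ over these blocks is at most $2C_1\cE$. Hence $II\leq3C_1\cE$.

\textbf{The bad blocks.} Since $\kappa\geq8$, (G1) and (\ref{noise}) give
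\[
\PP(\|z_{(s)}\|_*>\kappa\tau_s/2)\leq\exp(-\kappa^22^{i_s}/128).
\]
By Lemma \ref{pilot}, the other requirements for a good block fail with probability at most $21\sum_{i\geq i_s}\exp(-\kappa^22^i/4)$. From (\ref{safe}), (G1) and the Cauchy--Schwarz inequality,
\[
(\E\,III^u)^{1/u}\leq C\sum_s\tau_s\exp\Big(-\frac{\kappa^22^{i_s}}{256u}\Big)\leq C\sum_{i=0}^n\nu_ie^{-(D(\bar r)+1)2^i}.
\]
This is at most $C\cE$ provided that
\begin{equation}\label{growth}
\nu_i\leq Ce^{D(\bar r)2^i}\cE\qquad\text{for all }i .
\end{equation}
For $r\leq\bar r$, (\ref{growth}) follows from Lemma \ref{compare}(c), since $S\geq1$.

This is the only use of the condition $r\leq\bar r$. Suppose instead that the loss is bounded by a multiple of the norm of $\mathcal B_{22}^{\bar r}$, and allow constants to depend on the loss. Then (\ref{besov}) and (\ref{bern}), applied to that space, give $\nu_i\leq Ce^{D(\bar r)2^i}$. If the loss vanishes on all polynomials, every $\nu_i$ is zero. Otherwise fix a polynomial $g_0$ with $\|g_0\|_*>0$. As $M\geq n^{-1/2}$, a fixed multiple of $n^{-1/2}g_0$ competes in $\omega_n$, so $\cE\geq1/C$. In either case (\ref{growth}) holds.

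\textbf{The remainder.} By (\ref{tail}) and $M\leq e^n$,
\[
\Big|\sum_{i>n}\theta_{[i]}\Big|_2\leq C\sqrt n\,e^nB^{-r_22^n}\leq C .
\]
Lemma \ref{compare}(a) gives $IV\leq C\cE$. Adding the four bounds completes the proof.

\section{Proofs of Corollary \ref{cor} and Theorem \ref{sharp}}\label{sec:other}

In this section $M$ is fixed, constants may depend on it, and $L=\log n$. If $g$ competes in $\omega_n$, its coefficients vanish at the levels with $B^j\leq\ell(g)$. By (\ref{tail}),
\begin{equation}\label{energy}
n\|g\|_2^2\leq\min\big\{\log(e+\ell(g)),\ Cn(1+\ell(g))^{-2r_2}\big\}\leq CL .
\end{equation}

\begin{proof}[Proof of Corollary \ref{cor}]
The space $\mathcal B_{22}^d$ embeds in $L^\infty$. By Theorem \ref{main}(i), it suffices to show that $R_n+\omega_n\leq C\phi_n$. If $\pi>p$, the embedding $\Bes\subset\mathcal B^r_{pq}$ allows us to replace $\pi$ by $p$ in the estimates below. So let $\pi\leq p$, and put
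\[
m_j=B^{jd},\qquad a=\frac\alpha d,\qquad b=\frac12-\frac1p,\qquad\sigma=\frac d{2r+d}.
\]
Then $|\theta_j|_\pi\leq Sm_j^{-a}$. For finite $p$, the three numbers $\pi-\sigma p$, $a\pi-bp$ and $a\sigma-b$ have the same sign, and they are positive when $p\leq2$. For $p>2$ we have $0<b<a$, and we set
\[
\Phi=\sqrt L\,(S/\sqrt L)^{b/a}\approx\sqrt n\,(L/n)^\mu .
\]

If $p\leq2$, (\ref{energy}) gives $\omega_n\leq C\sqrt{L/n}$. If $p>2$, (\ref{level}) and (\ref{energy}) give
\[
\sqrt n\,\omega_n\leq C\sum_jm_j^b\min(\sqrt L,Sm_j^{-a})\leq C\Phi .
\]
Since $b/a<\sigma$ in the regular case, $\omega_n\leq C\phi_n$ always.

To bound $R_n$, apply soft thresholding to $\sqrt nX_n(\psi_{jk})$ with level-dependent thresholds $t_j$, as in \cite{dj}. Take $t_j^2=4p\log_+(m_j/S^{2\sigma})$ if $p<\infty$, and $t_j^2=4\log m_j$ if $p=\infty$. The error can be written as $x+x'$, where
\[
|x_{jk}|\leq\min(|\theta_{jk}|,2t_j),\qquad|x'_{jk}|\leq(|W(\psi_{jk})|-t_j)_+ .
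\]
For $p<\infty$ we have $\E|x'_{jk}|^p\leq Ce^{-t_j^2/2}$, so by (\ref{level})
\[
\E\|\Psi x'\|_p\leq C\sum_jm_j^{1/2}\min\{1,(m_j/S^{2\sigma})^{-2}\}\leq CS^\sigma\leq C\sqrt n\,\phi_n .
\]
For $p=\infty$, $\E\|\Psi x'\|_\infty\leq C\sum_jm_j^{3/2}e^{-t_j^2/2}\leq C$. As for $x$, reading $\pi/p=0$ when $p=\infty$,
\begin{equation}\label{interp}
\|\Psi x_j\|_p\leq Cm_j^b\,t_j^{1-\pi/p}(Sm_j^{-a})^{\pi/p}.
\end{equation}

\emph{Regular case.} Here $x_j=0$ for $m_j\leq S^{2\sigma}$. For the other levels, the right side of (\ref{interp}) equals $CS^\sigma t_j^{1-\pi/p}(m_j/S^{2\sigma})^{b-a\pi/p}$. The last exponent is negative, so the sum is at most $CS^\sigma$.

\emph{Sparse case.} The levels with $Sm_j^{-a}<\sqrt L$ contribute at most $C\sum Sm_j^{b-a}\leq C\Phi$. On the other levels $t_j\leq C\sqrt L$. With this bound inserted, the right side of (\ref{interp}) increases geometrically in $j$, and its sum is at most $C\Phi$.

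\emph{Critical case.} The levels with $Sm_j^{-a}<\sqrt L$ are treated as before. For the remaining $O(L)$ levels we use Hedberg's pointwise argument \cite{hed}. Put $\gamma=(p-\pi)/(2\pi)>0$ and $F=\max_jm_j^\gamma|\Psi x_j|$. Then
\[
\sum_j|\Psi x_j|\leq\sum_j\min(C\sqrt L\,m_j^{1/2},Fm_j^{-\gamma})\leq CL^{(1-\pi/p)/2}F^{\pi/p}.
\]
By (\ref{level}), the identity $a\pi=p/2-1$ and H\"older's inequality,
\[
\int F^\pi\leq C\sum_jm_j^{a\pi}|\theta_j|_\pi^\pi\leq CS^\pi L^{(1-\pi/q)_+}.
\]
Since $b/a=\pi/p$, these levels contribute at most $C\Phi L^{(1-\pi/q)_+/p}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
(a) The first claim follows from (\ref{energy}) and (\ref{twopoint}), applied to $g/(C\sqrt L)$. For the second, we may assume $\omega_n>0$. Choose $g$ competing in $\omega_n$ with $\|g\|_*\geq\omega_n/2$. By (\ref{energy}), there is a constant $\eta\in(0,1]$ such that $h=\eta g$ satisfies $n\|h\|_2^2\leq\epsilon L/2$. Let $A=\{\|\widetilde f\|_*\geq\|h\|_*/2\}$. Markov's inequality gives $\PP_0(A)\leq4n^{-\epsilon}/\eta$. As in (\ref{shift}),
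\[
\PP_h(A)^2\leq n^{\epsilon/2}\PP_0(A)\leq1/4
\]
for large $n$. The risk at $h$ is thus at least $\eta\omega_n/8$. The maximal risk is also at least $R_n$.

(b) On the circle, $\dim H_l=2$ for $l\geq1$. On $\mathcal B_{22}^r(1)$ with $r>1$, the projection estimator onto the degrees $2^k\leq K$ has risk at most $C(Kn^{-1/2}+K^{1-r})$. Hence $R_n\leq Cn^{-1/4}$ for $r=2$, and $R_n\leq Cn^{-1/3}$ for $r=3$.

Take $l=2^k\approx(n/L)^{1/4}$ and $g\in H_l$ with $\|g\|_2=c\sqrt{L/n}$, where $c$ is small. This function shows that the modulus of $\mathcal B^2_{22}(1)$, which is finite, satisfies $\omega_n\geq c'(L/n)^{1/4}$. If the maximal risk of $\widetilde f$ on $\mathcal B_{22}^3(1)$ exceeds $L$ times the minimax risk, we are done. Otherwise its risk at $0$ is at most $CLn^{-1/3}\leq n^{-1/13}\omega_n$, and (a) applies to $\mathcal B^2_{22}(1)$.

(c) Choose $l$ so that $N=\dim H_l\approx l^{d-1}$ satisfies $N^{1/4}\approx\sqrt n\,l^{-r}$. Then $N$ grows as a positive power of $n$. Let $Y_1,\dots,Y_N$ be an orthonormal basis of $H_l$, let $\varepsilon_k$ be independent uniform signs, and put
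\[
g=\eta n^{-1/2}\sum_k\varepsilon_kY_k,\qquad\eta=cN^{-1/4},\qquad\Delta=\|g\|_2\approx l^{-r}.
\]
For small $c$, $g$ lies in $\mathcal B_{22}^r(1)$. Consider the invariant losses
\[
\|P_lh\|_2\qquad\text{and}\qquad\|h\|_g=\Delta^{-1}\sup_Q|\langle h,g_Q\rangle|,
\]
with one loss of the second type for each choice of signs. Their minimax risks are positive by (\ref{twopoint}). For the first, the zero estimator gives $R_n\leq C\Delta$. For the others, estimate $f$ by the empirical projection onto $H_l$. The map $Q\mapsto g_Q/\Delta$ is $Cl$-Lipschitz into $L^2$, so its range has $\epsilon$-covering number at most $(Cl/\epsilon)^{d(d+1)/2}$. Dudley's entropy bound \cite{lt} gives $R_n\leq C\sqrt{L/n}$.

Suppose that the maximal root mean square risk of $\widetilde f$ is at most $AR_n$ for each of these losses, where $A\geq1$. Take $f=g$, and let $\E$ include the average over the signs. Then $\E\|P_l\widetilde f\|_2^2\leq CA^2\Delta^2$. Also $\E(\varepsilon_k\mid X_n)=\tanh(\eta\sqrt nX_n(Y_k))$, whence $\E\|\E(g\mid X_n)\|_2^2\leq2\eta^2\Delta^2$. It follows that
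\[
\E\langle\widetilde f,g\rangle=\E\langle P_l\widetilde f,\E(g\mid X_n)\rangle\leq CA\eta\Delta^2,
\]
and so
\[
CA\sqrt{L/n}\geq\E\|\widetilde f-g\|_g\geq\Delta^{-1}\E\langle g-\widetilde f,g\rangle\geq\Delta(1-CA\eta).
\]
Since $\Delta=cN^{1/4}n^{-1/2}$, this forces $A\geq c'N^{1/4}/\sqrt L$, which exceeds a positive power of $n$.
\end{proof}

\section{Conclusions}\label{sec:concl}

We close by comparing these results with the earlier needlet bounds. In the sparse zone, \cite{dur} bounds $\E\|\widehat f-f\|_p^p$ by $Cn^{-p\mu+\delta}$ with $\delta>0$, while local thresholding \cite{bkmp,dgm} gives $(\log n/n)^{p\mu}$ times a further power of $\log n$. Corollary \ref{cor} gives $C(\log n/n)^{p\mu}$, and keeps the rate $n^{-rp/(2r+d)}$ in the regular zone. It holds for all real $p\geq1$, and under a weaker condition on $r$ when $p$ is finite.

The factor $(\log n)^{\mu}$ in $\phi_n$ cannot be removed. For $p>2$, the function $c\sqrt{\log n/n}\,\psi_{jk}$ with $B^{j\alpha}\approx\sqrt{n/\log n}$ competes in $\omega_n$. For $d\geq2$, Lemma \ref{rot} then gives $R_n\geq c(\log n/n)^\mu$. In particular, the bounds without logarithms stated in \cite{dur} for $p=\infty$ and for $\pi=dp/(2r+d)$ need a logarithmic correction.

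The $L^p$ exponents are those familiar from the Euclidean theory \cite{djkp,dj,jud,lms}. The new content of Theorem \ref{main} is that the form of the loss plays no role. On $\Sd$ with $d\geq2$, no invariant seminorm has a cost of adaptation over the Besov scale. For any other seminorm the cost is at most the additive term $\omega_n$, which is necessary in the sense of Theorem \ref{sharp}(a). It never exceeds a factor of order $\sqrt{\log n}$.

This generality has two limits. We give no closed formula for $R_n$ under a general loss. Also, the pilot calls nearly minimax rules for finite-dimensional problems, and we do not claim that these can be computed efficiently.

\end{document}
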